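# Limits of Continued Monitoring for Unregistered Harms under Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Revocable monitoring holds the excess count of a registered event to about $\sqrt H$ over $H$ episodes. We determine how much of this guarantee survives when the monitor reads complete transcripts but does not know which ones are harmful. Clean episodes are independent with a known law. Before each episode, the attacker stays inactive or selects one of $r$ fixed, unknown, memoryless mechanisms. At a fixed false-alarm level, for the worst clean law on $k$ transcripts, the minimax expected excess has order
$$\min\Big\{H,\ \sqrt{H\big(\sqrt k+\min\{r,k\}\big)}\Big\}.$$
A collision monitor attains this rate without knowing $r$. The dependence on $r$ is forced by an active attacker whose transcripts, averaged over its hidden configuration, have exactly the clean law. We also compare adaptive and stationary attackers on arbitrary threat classes, at a fixed level of at most $1/4$. With one mechanism, adaptivity increases the minimax excess by at most a constant factor. With $r$ mechanisms the factor is $O(r\log H)$, and an explicit system attains $\Omega(r)$ once $H$ exceeds a constant multiple of $r^4\log H$.

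## 1 Introduction

A deployed agent can fail in ways that its evaluator did not think to score. The evaluator may still hold every transcript, and may know how transcripts are distributed when nobody interferes. A natural defense is to revoke deployment when the record stops looking clean. Its value depends on how much harm an attacker can add to a record that continues to look clean.

Singh (2026) treats the case in which the harmful event is registered in advance. An attacker that waits for an irrevocable certificate obtains linear excess. A mixture monitor with permanent revocation limits the excess above a reference rate to $O(\sqrt{H\log H})$ against every adaptive policy. The first result uses an attacker that preserves the complete observation law by doing nothing. The second uses a trusted score for the event of interest.

We ask how far the monitoring guarantee extends once that score is unavailable, and how much the attacker then gains from timing its interventions.

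Suppose clean episodes are independent with a known law on $k$ transcripts, and the attacker holds $r$ memoryless mechanisms. For the worst clean law, at a fixed false-alarm level, the minimax expected excess is
$$V^{\rm ad}\asymp\min\Big\{H,\ \sqrt{H\big(\sqrt k+\min\{r,k\}\big)}\Big\}\tag{1}$$
(Theorem 1). The term $\sqrt k$ is the familiar cost of testing a distribution. The additive term $r$ is the cost of facing an attacker that switches among mechanisms. Up to about $\sqrt k$ mechanisms leave the rate unchanged, while $k$ mechanisms raise it to the rate for learning the distribution. The proof also shows that dormancy is not the only way to preserve the observation law.

The number of mechanisms controls the value of timing on every threat class. A monitor that works against stationary attackers can be converted into one that works against adaptive attackers, at a factor $O(1+(r-1)\log H)$ in excess for a fixed level $\alpha\le1/4$ (Theorem 2). For a single on/off intervention, as in Singh's memoryless model, this factor is a constant. The linear dependence on $r$ cannot be removed when $H\gtrsim r^4\log H$. We construct a system in which stationary attackers obtain $O(H/r)$ excess, while adaptive attackers obtain $\Omega(H)$ against every monitor (Theorem 3).

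## 2 Threat model and monitoring decision

**System and observation.** Episode $t$ produces a transcript $X_t$ in a finite set $\mathcal X$. Unattacked transcripts are i.i.d. with a law $P$ known to the evaluator.

**Attacker.** A *profile* consists of laws $Q_1,\dots,Q_r$ on $\mathcal X$, called mechanisms, and a harm function $f:\mathcal X\to[0,1]$. The evaluator knows a class $\Omega$ of possible profiles. The attacker knows the actual one. Put $Q_0=P$, and define the *gain* of mechanism $j$ as $g_j=\mathbb E_{Q_j}f-\mathbb E_Pf$.

Before episode $t$, the attacker chooses $J_t\in\{0,\dots,r\}$ using the past and private randomness. A fresh transcript is then drawn from $Q_{J_t}$. The attacker is *stationary* if the $J_t$ are i.i.d. choices made without regard to the past. The memoryless model of Singh (2026) has $\mathcal X=\{0,1\}$, $r=1$ and $f(x)=x$.

**Monitor and excess.** A monitor is a possibly randomized stopping time $\tau\in\{1,\dots,H\}\cup\{\infty\}$ for the transcripts. It has level $\alpha$ if $\Pr(\tau\le H)\le\alpha$ without attack. The number of executed episodes is $T=\min\{\tau,H\}$, which includes the alarm episode. The *excess* is
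$$\mathbb E\sum_{t\le T}\big(f(X_t)-\mathbb E_Pf\big)=\mathbb E\sum_{t\le T}g_{J_t}.$$
The equality holds because $\{T\ge t\}$ is decided before $X_t$ is drawn.

Let $V^{\rm ad}(\alpha)$ be the infimum, over level-$\alpha$ monitors, of the largest excess over profiles in $\Omega$ and attacker policies. Define $V^{\rm st}(\alpha)$ in the same way for stationary attackers. Our upper bounds allow the attacker to see the monitor's current state. Our lower bounds use attackers that know nothing about the monitor. Logarithms are natural.

## 3 Minimax excess without a registered event

**Theorem 1 (Minimax rate).** *Fix $\alpha\in(0,1)$. Let $|\mathcal X|=k\ge2$, and let $\Omega$ contain all profiles with $r$ mechanisms. For all $H,r\ge1$,*
$$\sup_PV^{\rm ad}(\alpha)\asymp\min\Big\{H,\sqrt{H(\sqrt k+\min\{r,k\})}\Big\},\qquad \sup_PV^{\rm st}(\alpha)\asymp\min\{H,k^{1/4}\sqrt H\},$$
*with constants depending only on $\alpha$. For each $P$, one monitor that does not depend on $r$ attains both upper bounds. The lower bounds need only binary harms and nonnegative gains.*

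Propositions 1 and 2 give the dependence on $r$. Appendix A.2 combines them with the standard stationary lower bound.

### 3.1 Clean imitation while active

**Proposition 1 (Active imitation).** *Let $1\le m\le H$, and let $P$ be uniform on a set whose size is divisible by $2m$. There is a random profile with $2m$ mechanisms of nonnegative gain, and an adaptive policy, such that the transcripts have law exactly $P^{\otimes H}$ after averaging over the profile. Against every level-$\alpha$ monitor, the averaged excess is at least*
$$\tfrac14\big((1-\alpha)\sqrt m-1\big)\sqrt H.$$

The attacker arranges for the ordinary fluctuations of a clean record to point in the harmful direction.

*Proof.* Divide the support into equal blocks $(i,\eta)\in[m]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^m$, let $f_\sigma$ be the indicator of the blocks $(i,\sigma_i)$. For each $i$, take two mechanisms. One is uniform on block $(i,\sigma_i)$ and has gain $1/2$. The other is uniform on both blocks with index $i$ and has gain $0$.

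Draw a clean sequence of length $H$. Let $W_i(t)$ be the sum of the signs $\eta$ among its first $t$ transcripts with index $i$. Define $\sigma_i$ as the sign of $W_i(H)$, breaking ties by independent fair coins. Give the profile the resulting law of $\sigma$. Given its profile, the attacker generates transcripts from their conditional law given $\sigma$. The averaged law is then $P^{\otimes H}$.

This policy is feasible. Given $\sigma$ and the past, the next transcript is uniform within each block. Changing its block from $(i,-\sigma_i)$ to $(i,\sigma_i)$, with everything else fixed, preserves the event that the sign vector equals $\sigma$. The second block is therefore at least as likely as the first. Every such law is a mixture of the $2m$ mechanisms.

The averaged excess is $\frac12\mathbb E\sum_i\sigma_iW_i(T)$. Under the averaged law, future increments of $W_i$ are symmetric, so $W_i(t)\,\mathbb E[\sigma_i\mid X_1,\dots,X_t]\ge0$. Each event $\{T=t\}$ thus contributes nonnegatively. The excess is at least $\frac12\mathbb E[G\,\mathbf 1\{T=H\}]$, where $G=\sum_i|W_i(H)|$.

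Put $\lambda=H/m\ge1$. Then $\mathbb EW_i(H)^2=\lambda$ and $\mathbb EW_i(H)^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|W_i(H)|\ge\sqrt\lambda/2$, so $\mathbb EG\ge\sqrt{mH}/2$. Changing one transcript changes $G$ by at most $2$, so the Efron–Stein inequality gives $\operatorname{Var}G\le H$. Since $\Pr(T=H)\ge1-\alpha$,
$$\mathbb E[G\,\mathbf 1\{T=H\}]\ge(1-\alpha)\,\mathbb EG-\tfrac12\sqrt{\operatorname{Var}G}\ge\tfrac12\big((1-\alpha)\sqrt m-1\big)\sqrt H.\qquad\square$$

### 3.2 A matching collision monitor

Let $C_t$ be the vector of symbol counts after $t$ episodes. Let $K_t=\sum_i\binom{C_t(i)}2$ be the number of colliding pairs. An adaptive source can suppress collisions. The next lemma limits this ability by the dimension available to it.

**Lemma 1 (Collisions under adaptive sampling).** *Suppose that, for every $t\le H$, the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$ lies in a fixed linear subspace of dimension $d$. Put $\mu=\mathbb EC_H$. There is a vector $0\le\nu\le\mu$ with*
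$$\|\mu-\nu\|_1\le d\qquad\text{and}\qquad 2\,\mathbb EK_H\ge\|\nu\|_2^2.$$

Adaptivity is thus worth at most $d$ deleted samples. That allowance is necessary, since $d$ distinct point masses used once each produce no collision. Appendix A.1 gives the proof.

**Proposition 2 (Collision monitoring).** *For every $P$ on $k$ symbols there is a level-$\alpha$ monitor with the following property. If $P$ and the attacker's conditional transcript laws lie in a subspace of dimension $d$, then for every $f:\mathcal X\to[0,1]$ the excess is at most*
$$2\sqrt{H\big(d+5\sqrt{k/\alpha}\big)}.$$

*Proof.* Following Diakonikolas and Kane (2016), split each symbol $x$ into $\max\{1,\lceil kP(x)\rceil\}$ pieces, and assign each observation to a uniformly random piece. This linear map preserves the dimension bound and the gains. We may therefore assume at most $2k$ symbols, each of clean probability at most $1/k$.

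Write $e_x$ for the coordinate vectors, and define
$$Z_t=\sum_{s<u\le t}\langle e_{X_s}-P,\,e_{X_u}-P\rangle=K_t-(t-1)\langle C_t,P\rangle+\tbinom t2\|P\|_2^2.$$
Revoke when $Z_t\ge\theta:=H/\sqrt{\alpha k}$.

*False alarms.* Without attack, $Z_t$ is a mean-zero martingale with $\mathbb EZ_H^2=\binom H2\operatorname{tr}\Sigma^2$, where $\Sigma=\operatorname{diag}(P)-PP^\top$. We have $0\preceq\Sigma\preceq I/k$ and $\operatorname{tr}\Sigma\le1$. Hence $\mathbb EZ_H^2\le H^2/k$, and Kolmogorov's inequality gives level $\alpha$.

*Overshoot.* The excess never exceeds $H$, so we may assume $H\ge\max\{d,\sqrt k\}$. Then $\theta\ge1$. Since $Z_{T-1}<\theta$,
$$K_{T-1}\le\theta+H^2/k\le2\theta^2.$$
Every count at time $T-1$ is therefore at most $1+2\theta\le3\theta$. The last increment of $Z$ is at most $C_{T-1}(X_T)+H/k\le4\theta$. Thus $Z_T\le5\theta$ on every path.

*Excess.* Extend the sequence after $T$ with clean transcripts up to time $H$. The added increments of $Z$ have mean zero, so $\mathbb EZ_H\le5\theta$. Apply Lemma 1 to the extended sequence. Since $\langle\mu-\nu,P\rangle\le d/k$,
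$$10\theta\ge\|\nu\|_2^2-2(H-1)\langle\mu,P\rangle+H(H-1)\|P\|_2^2\ge\|\nu-(H-1)P\|_2^2-\frac{2Hd}k.$$
Cauchy–Schwarz over at most $2k$ symbols gives
$$\|\nu-(H-1)P\|_1^2\le4H\big(d+5\sqrt{k/\alpha}\big).$$
The excess equals $\langle\mu-HP,f\rangle$, and the entries of $\mu-HP$ sum to zero. It is therefore at most
$$\tfrac12\|\mu-HP\|_1\le\tfrac{d+1}2+\sqrt{H\big(d+5\sqrt{k/\alpha}\big)}.$$
Finally, $(d+1)/2\le d\le\sqrt{Hd}$. $\square$

## 4 What timing can add against the best monitor

For long transcripts, $k$ is too large for Theorem 1 to give protection, and the evaluator must restrict the threat class. The next result shows how much a stationary analysis of that class establishes. The bound does not involve $|\mathcal X|$ or the size of $\Omega$.

**Theorem 2 (From stationary to adaptive attackers).** *For every $P$, every class $\Omega$ of profiles with $r$ mechanisms, every $H\ge2$ and every $\alpha\in(0,1/4]$,*
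$$V^{\rm st}(\alpha)\le V^{\rm ad}(\alpha)\le32B\,V^{\rm st}(1/4)\le32B\,V^{\rm st}(\alpha),$$
*where $B=\lceil8\log(2/\alpha)+10(r-1)\log H\rceil$.*

The constructed monitor ignores the order of the transcripts seen so far. Timing then affects its statistic only through the number of uses of each mechanism.

*Proof.* Only the middle inequality needs an argument. Take a level-$1/4$ monitor whose stationary excess is at most $\Lambda>0$, and fix a profile. The first episode is always executed, so $g_j\le\Lambda$ for every $j$.

Say that a block of $H$ transcripts *passes* if this monitor raises no alarm on it. Under stationary weights $w$ with $w\cdot g>0$, the excess is $(w\cdot g)\,\mathbb ET$. A block therefore passes with probability at most $\Lambda/(H\,w\cdot g)$.

*The monitor.* Put $n=BH$. Shuffle $n$ given transcripts uniformly, cut them into $B$ blocks, and run independent copies of the stationary monitor. Let $\phi$ be the probability that at least half of the blocks pass. This is a symmetric function of the $n$ transcripts. Hoeffding's inequality and a union bound over sets of blocks give, respectively,
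$$\mathbb E_P[1-\phi]\le e^{-B/8}\le\frac\alpha2,\qquad \mathbb E_w\phi\le\Big(\frac{4\Lambda}{H\,w\cdot g}\Big)^{B/2}.\tag{2}$$
Let $u_t$ be the mean of $\phi$ when $X_1,\dots,X_t$ are completed by $n-t$ fresh clean transcripts. Note that $u_0>1/2$. Revoke when $u_t\le1/2$. Without attack, $1-u_t$ is a nonnegative martingale, so Ville's inequality gives level $\alpha$.

*Removing the timing.* Draw an i.i.d. tape from each $Q_j$ in advance, and let each use of mechanism $j$ read the next entry of its tape. Let $N_t\in\mathbb Z_{\ge0}^r$ count the uses of mechanisms $1,\dots,r$ through time $t$.

Fix a count vector $\nu$ with total $|\nu|\le n$. Evaluate $\phi$ on the first $\nu_j$ entries of each tape $j\ge1$ and the first $n-|\nu|$ entries of tape $0$. Let $\beta(\nu)$ be the mean of this value. Its conditional mean, given tapes $1,\dots,r$ and the first $a$ entries of tape $0$, is a nonnegative martingale in $a$. Whenever $N_t=\nu$, symmetry identifies $u_t$ with this martingale at $a=t-|\nu|$. Hence
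$$E_\nu=\{N_t=\nu\text{ and }u_t>1/2\text{ for some }t\le H\}\quad\text{satisfies}\quad\Pr(E_\nu)\le2\beta(\nu).\tag{3}$$

*One mechanism.* Assume $g=g_1>0$, since otherwise the excess is nonpositive. The event $\{N_T>m\}$ implies $E_m$. Also, $\int_0^1\binom nmw^m(1-w)^{n-m}\,dw=1/(n+1)$. Using (3), then (2) together with $\phi\le1$,
$$g\,\mathbb EN_T\le2g\sum_{m=0}^n\beta(m)=2g(n+1)\int_0^1\mathbb E_w\phi\,dw\le2g(n+1)\,\frac{4\Lambda}{gH}\,\frac B{B-2}\le32B\Lambda.$$

*Several mechanisms.* Let $r\ge2$. Call $\nu$ *large* if $|\nu|\le H$ and $\nu\cdot g\ge4e^2B\Lambda$. For $w=\nu/n$, (2) then gives $\mathbb E_w\phi\le e^{-B}$.

Put $\pi(m)=m^me^{-m}/m!$, with $\pi(0)=1$. This sequence decreases, and $\pi(H)\ge1/(e\sqrt H)$. The probability that $n$ stationary episodes with weights $w$ have counts exactly $\nu$ is
$$\frac{\pi(n-|\nu|)}{\pi(n)}\prod_{j=1}^r\pi(\nu_j)\ge(e\sqrt H)^{-r}.$$
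Thus $\beta(\nu)\le(e\sqrt H)^re^{-B}$. There are at most $(H+1)^r$ large vectors, and $e\sqrt H(H+1)\le H^4$. Since $e^{-B}\le\frac12H^{-5r}$, (3) shows that some large $E_\nu$ occurs with probability at most $1/H$.

Outside that event, $N_{T-1}$ is not large, so $N_T\cdot g\le(4e^2B+1)\Lambda$. On every path, $N_T\cdot g\le H\Lambda$. The excess is at most $(4e^2B+2)\Lambda\le32B\Lambda$. $\square$

## 5 A system in which timing multiplies exposure

In Theorem 1, the ratio of adaptive to stationary excess is $O(r^{1/4})$. One might expect the factor $r$ in Theorem 2 to be an artifact of the union bound. The following construction shows that it is necessary.

**Theorem 3 (Linear adaptivity gap).** *Let $r\ge3$, $L=\lfloor r/3\rfloor$, $\alpha\in(0,1/4]$ and $H\ge128L^4\log(6HL/\alpha)$. There are a uniform clean law on strings of $O(H)$ bits and a class of profiles with $r$ mechanisms, binary harms and nonnegative gains, such that*
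$$V^{\rm st}(\alpha)\le\frac{42H}L,\qquad V^{\rm ad}(\alpha)\ge\frac H9.$$

**Transcripts.** Put $I=\{0\}\cup([L]\times\{\pm1\})$. A transcript is a triple $(a,y,b)$ with $a,y\in\mathbb F_2^{2H}$ and $b\in\{\pm1\}^I$. The clean law is uniform.

A profile is specified by arbitrary keys $p_h\in\mathbb F_2^{2H}$, one for each $h\in I$. These define the decoded bits
$$z_h=b_h(-1)^{\langle y,p_h\rangle}.$$
The harm is $f=\mathbf 1\{z_0=1\}$.

**Mechanisms.** Each mechanism draws $(a,y,z)$ uniformly, overwrites part of it, and outputs the corresponding $(a,y,b)$.

- *Attack $A_j$, for $j\in[L]$.* Set $z_0=1$. Draw $s$ uniformly from $[L]$, and if $s<j$, set $z_{s,+1}=z_{s,-1}=1$. Independently, with probability $L/H$, draw a uniform sign $\xi$ and *leak* a key by setting $a=p_{j,\xi}$.
- *Correction $D_{s,\xi}$, for $s\in[L]$ and $\xi=\pm1$.* Set $z_{s,\xi}=-1$ and $z_{s,-\xi}=1$.

Attacks have gain $1/2$ and corrections have gain $0$. Any remaining mechanisms equal $P$.

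**The role of feedback.** A leaked key lets the monitor decode one bit, and attacks with larger indices bias that bit. A correction removes the bias from one bit of a pair and adds bias to the other. An adaptive attacker sees which key leaked and corrects the exposed bit. A stationary attacker has fixed its corrections beforehand. If it relies mainly on one attack instead, it soon leaks the same key twice. Appendix A.3 turns these observations into the proof of Theorem 3.

## 6 Related work

Singh (2026) supplies the revocation game, the excess objective and the stationary comparator. For $k=2$, the rate $\sqrt H$ in Theorem 1 is elementary. The contribution concerns unknown harms and the dependence on $r$. Preserving an observation law while acting is the standard of perfect steganographic security (Cachin, 2004), and it also motivates illusory attacks on learned agents (Franzmeyer et al., 2024). Ramtin, Nain and Towsley (2026) study covert stationary changes against CUSUM.

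Collision testing originates with Goldreich and Ron (2000), and the $\sqrt k$ lower bound is due to Paninski (2008). The stationary half of Theorem 1 is the monitoring form of that known rate. The closest earlier work is Garg et al. (2023). They show that uniformity testing needs $\Omega(k)$ samples when each sample may come from a different distribution, and recover sublinear testing from two samples per identified source. Aliakbarpour and Silwal (2019) instead impose a structural condition on the sources. Both treat independent samples. Theorem 1 gives the full transition in the number of sources for our monitoring problem, with hidden source labels and adaptive selection. Lemma 1 uses a variant of the leverage-score reweighting of Cohen et al. (2015, Theorem 2).

Blanc and Valiant (2024) convert algorithms that tolerate oblivious sample corruption into algorithms that tolerate adaptive corruption, with polynomial sample overhead. Canonne et al. (2023) separate those adversaries for Gaussian mean testing. Their attackers edit a realized sample, whereas ours selects the next law. Brandão et al. (2020) show that such selection leaves error exponents unchanged for convex hypothesis classes. Here the attainable laws form a union of convex sets indexed by a hidden profile, and Theorems 2 and 3 quantify the resulting gap.

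The proof of Theorem 2 combines three standard devices: stochastic curtailment of a fixed-sample test (Lan, Simon and Halperin, 1982), the tape representation of adaptive sampling (Lattimore and Szepesvári, 2020), and the method of types (Csiszár, 1998).

## 7 Implications for monitored deployment

Registering a harm and logging the transcripts that contain it provide different guarantees. In the model studied here, logging alone can permit linear excess even when the clean law is known exactly and every episode is inspected.

The number of available mechanisms belongs in an assurance claim. With one mechanism, a stationary analysis loses only a constant factor once the monitor is converted as in Theorem 2. With many mechanisms it can understate exposure by a factor of order $r$. Mechanisms that cause no harm also count. In Theorem 3, the corrections have zero gain and serve only to conceal the attacks.

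These results assume a known i.i.d. clean law, memoryless mechanisms and no advance view of outcomes. They bound expected excess, while Singh's registered-event bound holds on every path. We do not optimize the dependence on $\alpha$ or claim that the monitor in Theorem 2 is computationally efficient. For $r\ge2$, we have not determined whether its factor $\log H$ is necessary.

## 8 Conclusion

Without a registered event, the protection offered by continued monitoring depends on how many behaviors the attacker can select. For memoryless mechanisms and a known i.i.d. clean law, that number enters the worst-case minimax rate additively with $\sqrt k$. Over long horizons, it also determines the largest advantage of adaptive over stationary attack up to a logarithmic factor.

## References

- M. Aliakbarpour and S. Silwal (2019). Testing properties of multiple distributions with few samples. arXiv:1911.07324.
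- G. Blanc and G. Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- F. Brandão, A. Harrow, J. Lee and Y. Peres (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inf. Theory*.
- C. Cachin (2004). An information-theoretic model for steganography. *Information and Computation*.
- C. Canonne, S. Hopkins, J. Li, A. Liu and S. Narayanan (2023). The full landscape of robust mean testing. *FOCS*.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*. arXiv:1408.5099.
- I. Csiszár (1998). The method of types. *IEEE Trans. Inf. Theory*.
- I. Diakonikolas and D. Kane (2016). A new approach for testing properties of discrete distributions. *FOCS*.
- T. Franzmeyer et al. (2024). Illusory attacks: information-theoretic detectability matters in adversarial attacks. *ICLR*.
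- S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant (2023). Testing with non-identically distributed samples. arXiv:2311.11194.
- O. Goldreich and D. Ron (2000). On testing expansion in bounded-degree graphs. *ECCC* TR00-020.
- K. K. G. Lan, R. Simon and M. Halperin (1982). Stochastically curtailed tests in long-term clinical trials. *Sequential Analysis*.
- T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- L. Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
- A. R. Ramtin, P. Nain and D. Towsley (2026). Quickest change detection in discrete-time in presence of a covert adversary. arXiv:2601.20022.
- I. Singh (2026). Limits of statistical assurance for embodied and agentic AI under adaptive adversaries. arXiv:2610.18948.

## A Remaining proofs

### A.1 Collisions under adaptive sampling

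*Proof of Lemma 1.* Discard coordinates with $\mu_i=0$, which are almost surely never observed. Let $U$ be the resulting subspace, and let $M$ be a matrix with $d$ columns that span $U$. Write $v_i^\top$ for its rows. Since $\mu$ is a sum of averaged conditional laws, $\mu\in U$.

*Choice of weights.* Fix $\varepsilon>0$. Over weights $w_i\in(0,1]$, maximize
$$\sum_i\mu_i\log w_i-\log\det G,\qquad G=\varepsilon I+M^\top WM,\quad W=\operatorname{diag}(w).$$
Since $\det G\ge\varepsilon^d$, the objective tends to $-\infty$ when any weight tends to zero. A maximizer therefore exists. Put $\ell_i=w_iv_i^\top G^{-1}v_i$. The derivative of the objective in $\log w_i$ is $\mu_i-\ell_i$. At the maximizer,
$$0\le\ell_i\le\mu_i,\qquad \ell_i=\mu_i\ \text{ if }w_i<1,\qquad \sum_i\ell_i=\operatorname{tr}(I-\varepsilon G^{-1})\le d.\tag{4}$$

*The part that the source cannot steer.* Set $R=WMG^{-1}M^\top W$ and $A=W-R$. Then $R\succeq0$, $R_{ii}=w_i\ell_i$, and $AM=\varepsilon WMG^{-1}$. Because $M^\top W^2M\preceq G$,
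$$\|AM\|_{\rm op}^2\le\varepsilon^2\|G^{-1}\|_{\rm op}\le\varepsilon.$$
Hence $Aq=O(\sqrt\varepsilon)$ uniformly over bounded $q\in U$. Here and below, the implied constants may depend on $M$ and $H$, but not on $\varepsilon$.

Write $C=C_H$, and let $q_t\in U$ be the conditional law of $X_t$. Expanding the quadratic form gives
$$\mathbb E\Big[C^\top AC-\sum_iA_{ii}C(i)\Big]=2\sum_t\mathbb E\big[C_{t-1}^\top Aq_t\big]=O(\sqrt\varepsilon).$$

*Counting collisions.* Counts are nonnegative integers, so $C(i)(C(i)-1)\ge0$. Using $W=R+A$, then Jensen's inequality, and then $A\mu=O(\sqrt\varepsilon)$,
$$\begin{aligned}
2\,\mathbb EK_H&\ge\mathbb E\sum_iw_iC(i)(C(i)-1)\\
&=\mathbb E[C^\top RC]-\sum_iw_i\ell_i\mu_i+O(\sqrt\varepsilon)\\
&\ge\mu^\top R\mu-\sum_iw_i\ell_i\mu_i+O(\sqrt\varepsilon)\\
&=\sum_iw_i\mu_i(\mu_i-\ell_i)+O(\sqrt\varepsilon).
\end{aligned}$$
By (4), $\mu_i-\ell_i=0$ whenever $w_i<1$. The last sum therefore equals $\sum_i\mu_i(\mu_i-\ell_i)$, which is at least $\|\mu-\ell\|_2^2$. Let $\varepsilon\to0$ along a sequence on which $\ell$ converges, and take $\nu$ to be the limit of $\mu-\ell$. $\square$

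### A.2 The minimax rate

*Proof of Theorem 1.* For the upper bounds, apply Proposition 2. An adaptive attacker has $d\le\min\{r+1,k\}$. A stationary attacker uses one fixed mixture, so $d\le2$. The excess is also at most $H$.

For the lower bounds, let $2n$ be the largest power of two not exceeding $k$. Let $P$ be uniform on $2n$ symbols $(i,\eta)\in[n]\times\{\pm1\}$, and put $\delta=1-\alpha$.

*Stationary attackers.* We use the family of Paninski (2008). For uniform $\sigma\in\{\pm1\}^n$, the attacker always plays
$$Q_\sigma(i,\eta)=\frac{1+\epsilon\sigma_i\eta}{2n},\qquad \epsilon=\min\big\{1,(\delta^2n)^{1/4}/\sqrt H\big\}.$$
The harm $f=\mathbf 1\{\eta=\sigma_i\}$ gives gain $\epsilon/2$. With $\sigma'$ an independent copy of $\sigma$, the $\chi^2$-divergence of the averaged law from $P^{\otimes H}$ is
$$\mathbb E\big(1+\epsilon^2\langle\sigma,\sigma'\rangle/n\big)^H-1\le e^{H^2\epsilon^4/(2n)}-1\le\delta^2.$$
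The total variation distance is at most $\delta/2$, so no alarm occurs with probability at least $\delta/2$. Some profile therefore has excess at least $\delta\epsilon H/4$. This has order $\min\{H,k^{1/4}\sqrt H\}$.

*Adaptive attackers.* The right side of (1) is at most
$$\min\{H,k^{1/4}\sqrt H\}+\sqrt{H\min\{r,k,H\}}.$$
If $\min\{r,k,H\}<16/\delta^2$, the stationary bound covers both terms up to a constant depending on $\alpha$.

Otherwise, let $m$ be the largest power of two not exceeding $\min\{r/2,k/2,H\}$. Then $2m$ divides $2n$, and $m\ge\min\{r,k,H\}/4\ge4/\delta^2$. Apply Proposition 1, with unused mechanisms equal to $P$. Some profile has excess at least $\delta\sqrt{mH}/8$, which covers the second term. $\square$

### A.3 The linear adaptivity gap

*Proof of Theorem 3.* The hypothesis gives $H\ge128$, $L\le H$ and $\alpha\ge e^{-H/128}$. With $\theta=H/(8L^2)$, it also gives
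$$e^{-\theta^2/(2H)}\le\frac{\alpha}{6HL}.\tag{5}$$

**A monitor for stationary attackers.** Revoke at time $t$ if $a_t$ repeats an earlier value, or if
$$\sum_{u<v\le t}b_{v,h}(-1)^{\langle y_v,a_u\rangle}\ge\theta\quad\text{for some }u<t\text{ and }h\in I.$$
Without attack, a repetition has probability at most $H^24^{-H}\le\alpha/2$. For each of the at most $3HL$ pairs $(u,h)$, the sum is a simple random walk in $t$. The maximal form of Hoeffding's inequality and (5) bound the probability of any crossing by $\alpha/2$. The monitor has level $\alpha$.

Fix any keys and stationary weights $w$. Put $\bar w=\sum_jw(A_j)$. The excess is $\bar w\,\mathbb ET/2$, so assume $\bar w>0$. Set $m=\lceil H/(L\bar w)\rceil\le2H/(L\bar w)$. We claim that each window of $2m$ episodes inside the horizon forces an alarm with probability at least $1/21$, using only its own transcripts.

*Case 1: some $w(A_j)\ge\bar w/2$.* Each episode leaks $p_{j,+1}$ with probability at least $\bar wL/(4H)$. Both halves of the window leak it with probability at least $(1-e^{-1/4})^2>1/21$. This produces a repetition.

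*Case 2: every $w(A_j)<\bar w/2$.* Let $j^*$ be the first index with $\sum_{j\le j^*}w(A_j)\ge\bar w/4$. Then $\sum_{j>j^*}w(A_j)\ge\bar w/4$. The decoded bits have means
$$\mathbb Ez_{s,\xi}=\frac1L\sum_{j>s}w(A_j)+w(D_{s,-\xi})-w(D_{s,\xi}).$$
For each $s\le j^*$, some sign $\xi_s$ therefore gives a mean of at least $\bar w/(4L)$.

Each episode leaks one of the keys $p_{s,\xi_s}$, $s\le j^*$, with probability at least $\bar wL/(8H)$. The first half of the window contains such a leak with probability at least $1-e^{-1/8}$. Over the $m$ episodes following the first one, the corresponding monitor sum has independent terms and mean at least $m\bar w/(4L)\ge2\theta$. By Hoeffding's inequality and (5), it reaches $\theta$ with probability at least $1/2$. Since $(1-e^{-1/8})/2>1/21$, the claim follows.

Disjoint windows are independent, so $\mathbb ET\le42m$. The excess is at most $21m\bar w\le42H/L$.

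**The adaptive policy.** Draw the keys independently and uniformly. The attacker begins in phase $1$. In phase $j\le L$, it plays $A_j$ with probability $1/2$ and plays $D_{s,\xi_s}$ with probability $1/(2L)$ for each $s<j$. Otherwise it is inactive. Phase $j$ ends at its first leak, and $\xi_j$ now denotes the sign of that leak. After phase $L$, the attacker stays inactive.

First suppose that the attacker is told when a leak occurs and which sign it has. The actual attacker obtains this information by comparing $a_t$ with its keys. The two processes agree unless two keys coincide or a freshly drawn $a_t$ equals a key. That event has probability at most $(9L^2+3LH)4^{-H}\le2^{-H}$.

**Indistinguishability.** We show that, averaged over the keys, the informed process is within $2^{-H}$ of $P^{\otimes H}$ in total variation.

Let the *script* list, for every episode, the chosen mechanism, its draw of $s$, and its leak indicator and sign. The script is independent of the keys. Each key is leaked at most once. Given the script, the pairs $(a_t,y_t)$ are therefore i.i.d. uniform, so they are also independent of the script. Condition on all these pairs, with $y_1,\dots,y_H$ linearly independent. This excludes an event of probability at most $2^{-H}$.

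Now condition on the script as well. Keys that never leak remain independent and uniform. By linear independence, their masks $(-1)^{\langle y_t,p_h\rangle}$ are independent uniform signs. These keys include $p_0$ and every $p_{s,-\xi_s}$. For a leaked key $p_{s,\xi_s}=a_u$, the bit $z_{t,(s,\xi_s)}$ is a fresh uniform sign unless episode $t$ overwrites pair $s$. Such an overwrite can occur only for $t>u$.

Thus all the bits $b_{t,h}$ are conditionally independent and uniform, apart from one bit in each episode that overwrites a pair. For pair $s$, that bit is
$$b_{t,(s,\xi_s)}=\pm(-1)^{\langle y_t,a_u\rangle},$$
with the plus sign under an attack and the minus sign under a correction. In particular, the conditional law of $b_1,\dots,b_t$ depends only on the script through time $t$.

Finally, keep the conditioning on the pairs $(a_u,y_u)$, but condition only on the script through time $t-1$ and on $b_1,\dots,b_{t-1}$. By the preceding paragraph, the next script entry retains its prescribed law. In phase $j$, each pair $s<j$ is overwritten by an attack with probability $1/(2L)$, and by a correction with the same probability. The two signs balance, so $b_t$ is uniform. After phase $L$ there are no overwrites, and $b_t$ is again uniform. This proves the total variation bound.

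**Excess.** In the informed process, any level-$\alpha$ monitor raises an alarm with probability at most $1/4+2^{-H}$. Each episode leaks with probability at most $L/(2H)$. By Markov's inequality, all $L$ phases end before episode $t$ with probability at most $(t-1)/(2H)$. Until they end, each executed episode has conditional expected gain $1/4$. The averaged excess is at least
$$\frac14\sum_{t=1}^H\Big(\frac34-2^{-H}-\frac{t-1}{2H}\Big)\ge\frac H8-H2^{-H}.$$
Passing to the actual attacker loses at most another $H2^{-H}$. Since $H\ge128$, the remainder is at least $H/9$. Against each monitor, some choice of keys attains this average. $\square$
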